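# The Composite Newton Interior-Point Method as a Universal Computer

Claude

*Autonomous unpublished manuscript*

## Abstract

The level-$m$ composite Newton interior-point method follows one Newton step with $m$ undamped simplified Newton steps. Level 1 is Mehrotra's predictor-corrector method. We ask what the composite step can do as $m$ grows, and show that it can reproduce any polynomial recurrence. Given a rational polynomial map and a rational initial point, we construct a linear program and a point on its central path at which the composite steps, sampled at equally spaced levels, list the orbit exactly. The arithmetic is exact, and the centering parameter is any fixed $\sigma\in[0,1)$ for which $1-\sigma$ is the square of a rational number. Consequently the best level cannot be computed, even with the number of variables fixed at a sufficiently large constant. For $\sigma>0$, and a fraction to the boundary greater than $\sqrt{1-\sigma}$, it is undecidable whether some level gives steplength one. For $\sigma=0$ it is undecidable whether the simplified Newton iterates remain bounded.

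## 1 Introduction

Subsection 1.1 recalls the composite Newton interior-point method of Tapia, Zhang, Saltzman and Weiser (1990), Subsection 1.2 reviews what is known about choosing its level, and Subsection 1.3 reduces the corrections at a central point to a quadratic recurrence. In Section 2 we prove that this recurrence contains every rational polynomial iteration. The proof also controls the steplength at infinitely many levels, which lets us show in Section 3 that basic questions about the steplength are undecidable. Both results concern a single outer iteration, in exact arithmetic, with the centering parameter restricted as in (1.4). Section 4 discusses their scope.

### 1.1 The Composite Newton Interior-Point Method

For the linear program of minimizing $c^Tx$ subject to $Ax=b$, $x\ge0$, with $A$ of full row rank and $n$ columns, let

$$F(x,y,\lambda)=\begin{pmatrix}Ax-b\\ A^T\lambda+y-c\\ XYe\end{pmatrix}.$$

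Here $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, and $e$ is the vector of ones. Write $z=(x,y,\lambda)$ and $\hat e=(0,0,e)$.

**Algorithm (One Level-$m$ Iteration).** Given $z$ with $(x,y)>0$, a barrier parameter $\mu$, and $\tau\in(0,1)$:

1. Solve $F'(z)\Delta z_0=-F(z)$.
2. For $i=1,\dots,m$, solve $F'(z)\Delta z_i=-F(z+\Delta z_0+\dots+\Delta z_{i-1})+\mu\hat e$.
3. Move along $\Delta z_0+\dots+\Delta z_m$ with steplength $\alpha_m$, the smaller of $1$ and $\tau$ times the step to the boundary of $\{(x,y)\ge0\}$.

This is Algorithm 3 of Tapia et al. (1990), with one value of $\mu$ used in all corrections. They proved that level 1 coincides with the method of Mehrotra (1992). For $\mu=0$, the undamped points $z+\Delta z_0+\dots+\Delta z_m$ are the iterates of the simplified Newton method for $F=0$.

### 1.2 The Choice of the Level

Tapia et al. suggested letting $m$ vary between iterations and left the matter for later study. Carpenter, Lustig, Mulvey and Shanno (1993) investigated repeated corrections. Gondzio (1996) and Colombo and Gondzio (2008) developed modified correctors with practical stopping rules.

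Corrections can be harmful. Cartis (2004) gave linear programs on which a Mehrotra-type method fails because its corrector has too much influence on the direction. They can also be well behaved. Potra (2000) used the Kantorovich theorem to show that the simplified Newton method converges to a central point when the barrier parameter is reduced by a suitable fraction of order $n^{-1/2}$.

These results leave open what happens to a long step as the level increases. In particular, after many poor levels, can one ever tell that no good level is coming? We show that in general one cannot.

### 1.3 The Corrector Recurrence

All our linear programs have the form

$$\text{minimize } e^Tx\quad\text{subject to } Ax=Ae,\ x\ge0, \tag{1.1}$$

and we always start at $z=(e,e,0)$. This point is strictly feasible and lies on the central path with parameter 1. We take $\mu=\sigma$ and put $r=\sigma-1$.

Let $u(t)$ and $v(t)$ be the $x$- and $y$-parts of the level-$t$ step $\Delta z_0+\dots+\Delta z_t$. We refer to the level $t$ also as *time*. With products taken componentwise, the algorithm reads

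$$u(t)\in\ker A,\qquad v(t)\in\operatorname{range}A^T, \tag{1.2}$$

$$u(0)+v(0)=-e,\qquad u(t+1)+v(t+1)=re-u(t)v(t). \tag{1.3}$$

These relations determine the steps uniquely. If $-\rho_m$ is the smallest entry of $(u(m),v(m))$, then $\alpha_m=\min(1,\tau/\rho_m)$. For $m\ge1$ the iteration multiplies the duality gap by $1-(1-\sigma)\alpha_m$.

Throughout the paper we assume

$$\sigma=1-\kappa^2\quad\text{with }\kappa\in(0,1]\text{ rational},\qquad\text{so that } r=-\kappa^2. \tag{1.4}$$

These values of $\sigma$ include $0$ and are dense in $[0,1)$.

## 2 Polynomial Iteration as Composite Newton

For a map $g:\mathbb Q^d\to\mathbb Q^d$ and a point $\xi_0$, write $\xi_{j+1}=g(\xi_j)$. Superscripts denote components.

**Theorem 2.1** *Assume (1.4). Let $g$ be a polynomial map with rational coefficients, and let $B>0$ and $\eta\in(0,1)$ be rational. There are integers $n,p$ and an algorithm which, given $\xi_0\in\mathbb Q^d$ with $\|\xi_0\|_\infty\le B$, returns a rational matrix $A$ of full row rank with $n$ columns such that the following hold for (1.1).*

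*(i) For all $j\ge0$ and $i\le d$, we have $1+u_i(p+3+jp)=\xi_j^i$.*

*(ii) The composite steps are bounded in $m$ if and only if the orbit $(\xi_j)$ is bounded.*

*(iii) If $\|\xi_j\|_\infty\le B$ for all large $j$, then $\alpha_m\ge\min(1,\tau/(\kappa+\eta))$ for all large multiples $m$ of $p$.*

*(iv) If $\xi^d_j\ge2^j$ for all $j$, then $\alpha_m\le\eta$ for every $m\ge0$.*

**Proof.** The recurrence (1.3) acts on each coordinate separately, and only (1.2) couples the coordinates. We therefore design scalar solutions of (1.3) first, and combine them so that every $u(t)$ is orthogonal to every $v(t')$. The matrix $A$ is read off at the end. Fix an even $p\ge8$ with $2^{p/2}\ge\deg g$.

**Step 1: Gadgets and kernels.** A *path* is a pair of rational sequences $u,v$ whose sum $w=u+v$ satisfies

$$w(0)=-1,\qquad w(t+1)=r-u(t)v(t).$$

A *gadget* is a random path with finitely many outcomes and rational probabilities. The probabilities will only serve to count copies of a coordinate. For sequences $f,f'$ put

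$$(f\odot f')(t,t')=\tfrac12\big(f(t)f'(t')+f'(t)f(t')\big),\qquad [f]=f\odot f.$$

The *kernel* of a gadget is $\mathbb E(u\odot v)$.

Suppose that a positive rational combination of kernels vanishes. Clear denominators, list all outcomes with the resulting multiplicities, and add for each path $(u,v)$ the path $(v,u)$. Using these paths as coordinates gives vectors $u(t),v(t)$ that satisfy (1.3), and $u(t)^Tv(t')=0$ for all $t,t'$. Let the rows of $A$ be a basis of $L^\perp$, where $L=\operatorname{span}\{u(t):t\ge0\}$. Then (1.2) holds, so these vectors are the composite steps for (1.1).

Call the orbit *tame* if $\|\xi_j\|_\infty\le B$ for all large $j$. Call a gadget *mild* if, provided the orbit is tame, its entries at all large multiples of $p$ are at least $-\kappa-\eta$ in every outcome. The construction will never need to know whether the orbit is tame.

Let $\mathcal T$ be the cone of nonnegative rational combinations of kernels of mild gadgets. We write

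- $K'\to K$ if $K-\lambda K'\in\mathcal T$ for some rational $\lambda>0$;
- $K'\Rightarrow K$ if this holds for arbitrarily small rational $\lambda>0$.

These relations compose, and a chain containing one $\Rightarrow$ yields $\Rightarrow$. Both are preserved by positive combinations of their right-hand sides.

**Step 2: Three moves.** Let $\delta_t$ be the unit sequence at time $t$, let $\chi_t=\delta_t+\delta_{t+p}+\delta_{t+2p}+\cdots$, and let $S$ be the forward shift, $S\delta_t=\delta_{t+1}$. A *pattern* is one of the sequences $\delta_t$ with $t\ge0$ or $\chi_t$ with $t\ge p-1$.

Each of the following moves starts from a nonrandom sum $w$ and leaves a nonrandom sum.

*Rest.* Take $(u,v)=(w,0)$. The next sum is $r$.

*Split.* For $a>\max(w,0)$, take $(u,v)=(w-a,a)$ with probability $(a-w)/(2a-w)$, and $(u,v)=(a,w-a)$ otherwise. Then $\mathbb Ev=0$ and $uv=-k$, where $k=a(a-w)$. The next sum is $r+k$. A split performed at the times of a pattern $s$ contributes $-k[s]$ to the kernel.

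*Pair.* This move occupies two times, and uses a parameter $f$ and independent uniform signs $\varepsilon,\varepsilon'$. First take

$$(u,v)=(w+\varepsilon\kappa,\,-\varepsilon\kappa).$$

By (1.4) the next sum is $\varepsilon\kappa w$. Then take

$$(u,v)=\varepsilon\,(\kappa w/2+\varepsilon'f,\ \kappa w/2-\varepsilon'f).$$

The next sum is $r-\kappa^2w^2/4+f^2$, whatever the signs. When the pair begins at the times of a pattern $s$, the values $w$ and $f$ may vary between repetitions. Regard them as sequences supported on $s$ and $Ss$, respectively. The contribution to the kernel is then

$$\big(\kappa s+\tfrac\kappa2Sw\big)\odot\big(-\kappa s+\tfrac\kappa2Sw\big)-[f]=\tfrac{\kappa^2}{4}[Sw]-\kappa^2[s]-[f]. \tag{2.1}$$

Unless we say otherwise, a gadget rests whenever no move is prescribed. Repetitions of one move share their random choices, while different moves use independent choices. Since $\mathbb Ev=0$ in every move, the kernel of such a gadget is the sum of the contributions of its moves.

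A run of moves, together with its closing rest, will occupy at most six times. Repetitions therefore do not overlap, and each starts from the sum $r$, or from $-1$ at time 0. Since $r\ge-\kappa$, a gadget that eventually rests forever is mild. So is one whose runs avoid the multiples of $p$.

**Step 3: Patterns.** We show that

$$\pm[s]\in\mathcal T\quad\text{for every pattern } s. \tag{2.2}$$

A split on $s$ with $a=\eta$ is mild, so $-[s]\in\mathcal T$.

Next perform a pair on $s$, with constant $f$ chosen so that $\beta=\kappa^2w^2/4-f^2\in(0,\eta]$. The kernel is $\beta[Ss]-\kappa^2[s]$. The entries at the second time are at least $-\kappa$, and the closing rest has $u=r-\beta$. Only the first time can violate mildness, so

$$[s]\to[Ss]\quad\text{unless } s=\chi_t\text{ with } p\mid t. \tag{2.3}$$

To cross a multiple of $p$, let $s=\chi_t$ with $p\mid t+1$. Perform a split on $s$ with large $k$, followed by a pair with $f=0$. At the multiples of $p$ the entries are $r+k\pm\kappa$ and $\mp\kappa$, so the gadget is mild. Its kernel is

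$$\tfrac{\kappa^2}{4}(r+k)^2[S^2s]-k[s]-\kappa^2[Ss].$$

Using (2.3) for the last term and letting $k$ grow gives

$$[\chi_t]\Rightarrow[\chi_{t+2}]\quad\text{if } p\mid t+1. \tag{2.4}$$

Put $\chi=\chi_{p-1}$ and $\delta=\delta_{p-1}$. By (2.3) and (2.4), $[\chi]\to[\chi_t]$ for all $t\ge p-1$, and $[\chi]\Rightarrow[\chi_{2p-1}]=[\chi-\delta]$.

We also have $-[\chi-2\delta]\in\mathcal T$. To see this, perform a pair on $\chi$ with $f=\kappa r/2$, and replace $\varepsilon$ by $-\varepsilon$ in the first repetition only. The gadget is mild, and the calculation in (2.1) gives the kernel $-\kappa^2[\chi-2\delta]$. Now the identity

$$2\big([\chi-\delta]-\lambda[\chi]\big)-[\chi-2\delta]=(1-2\lambda)[\chi]-2[\delta],$$

with $\lambda<1/2$, shows that $[\delta]\to[\chi]$. Together with (2.3) this proves

$$[\delta_0]\to[s]\quad\text{for every pattern } s. \tag{2.5}$$

It remains to show that $[\delta_0]\in\mathcal T$. The path with $u(0)=v(0)=-1/2$ that rests afterwards has kernel

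$$\tfrac14[\delta_0]+\delta_0\odot\Big(\tfrac18\delta_1+\tfrac{\kappa^2}{2}\sum_{t=1}^{2p-1}\delta_t+\tfrac{\kappa^2}{2}\sum_{t=2p}^{3p-1}\chi_t\Big).$$

So it suffices to prove

$$[\delta_0]\Rightarrow-\delta_0\odot s \tag{2.6}$$

for each pattern $s$ in the parentheses. Let $M$ be a large integer.

For $s=\delta_1$, take $v(0)=-2M$ with probability $1/3$ and $v(0)=M$ otherwise, and rest afterwards. Since $u(1)=r+v(0)+v(0)^2$, the kernel is

$$-2M^2[\delta_0]-2M^2(M-1)\,\delta_0\odot\delta_1 .$$

This gives (2.6).

Every other $s$ is $Ss'$ for a pattern $s'$ starting at a positive time. Split at time 0 with $a=M$. On the event $v(0)=-M-1$, which has probability $\rho=M/(2M+1)$, perform an independent split on $s'$ with product $-k$. On the complementary event, rest. The second split raises $u$ by $k$ on $s$, and its own $v$ has conditional mean zero. Hence the kernel is

$$-M(M+1)[\delta_0]-\rho k\big((M+1)\,\delta_0\odot s+[s']\big).$$

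After division by $\rho k(M+1)$ this becomes

$$-\delta_0\odot s-\frac{[s']}{M+1}-\frac{2M+1}{k}[\delta_0].$$

Taking $M$ and then $k$ large, and using (2.5), gives (2.6).

This gadget is mild except when $s'=\chi_t$ with $p\mid t$. In that case insert, on both events, an independent split on $\chi_{t-1}$ with large product $-k'$. The sum arriving on $s'$ is then $w=r+k'>0$, and we use $a=w+\kappa$ for the split on $s'$. Its entries are at least $-\kappa$, so the gadget is mild, and $k=\kappa(w+\kappa)\ge\kappa k'$. After the division, the additional term $-k'[\chi_{t-1}]$ has a coefficient of size at most $3/(\kappa(M+1))$. The same argument therefore applies. This proves (2.6), and hence (2.2).

From now on, $\equiv$ denotes equality up to a rational combination of the kernels $[s]$ of patterns. By (2.2), such terms do not affect membership in $\mathcal T$.

**Step 4: Absorbing and squaring.** Put $t_0=p+3$. Let $t\ge t_0$ be odd, and let $f$ be a sequence supported on $\chi_t$.

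The *absorber* for $f$ performs a split on $\chi_{t-2}$, and then a pair on $\chi_{t-1}$ with parameter $f$. We fix the split once and for all so that it leaves a sum $w_0\ge0$ with $\kappa^2w_0^2/4\le\eta$. Put $\gamma=r-\kappa^2w_0^2/4$, so that $\gamma\ge-\kappa-\eta\ge-2$.

The even times in a run are the first time of the pair, where the entries are at least $-\kappa$, and the closing rest, where $u=\gamma+f^2$. As $p$ is even, the absorber is mild. Its kernel is $\equiv-[f]$, so

$$-[f]\in\mathcal T. \tag{2.7}$$

Put $\bar f=\gamma\chi_t+f^2$. The *squarer* for $f$ continues the absorber with a second pair, on $\chi_{t+1}$, with parameter $(\nu\kappa/2)S^2\bar f$. Here $\nu\in[0,1)$ is rational. With $\beta=\kappa^2(1-\nu^2)/4$, formula (2.1) shows that its kernel is

$$\equiv\ \beta[S^2\bar f]-[f]. \tag{2.8}$$

Its first run occupies the times $t-2,\dots,t+3$. The entries at $t-1$ are at least $-\kappa$. Those at $t+1$ are at least $-\kappa$ if $\bar f(t)\ge0$. At $t+3$ we have $(u,v)=(r-\beta\bar f(t)^2,0)$. The later runs are alike.

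**Step 5: Closing the loop.** For a rational polynomial $P$, put

$$\langle P\rangle_t=\sum_{j\ge0}P(\xi_j)\,\delta_{t+jp},\qquad K_0=\sum_{i=1}^d\big[\langle\xi^i\rangle_{t_0}\big].$$

For odd $t\ge t_0$, let $W_t$ be the set of $P$ with $K_0\Rightarrow[\langle P\rangle_t]$. By (2.2) and (2.7), $W_t$ contains the constants. It is a vector space, because of (2.7) and the identity

$$[af+a'f']=(a^2+a'^2)\big([f]+[f']\big)-[a'f-af']. \tag{2.9}$$

For the same reason, $K_0\to[\langle P\rangle_{t_0}]$ for every affine $P$.

Let $P$ be affine, and use the squarer for $f=R\langle P\rangle_{t_0}$ with $\nu=0$ and $R$ large. Its runs avoid the multiples of $p$, so it is mild. At time $t_0+2$, identity (2.9) gives

$$R^4[\langle P^2\rangle]=2[\langle\gamma+R^2P^2\rangle]+2\gamma^2[\langle1\rangle]-[\langle2\gamma+R^2P^2\rangle].$$

Combining this with (2.2), (2.7) and (2.8), we obtain

$$\tfrac{\kappa^2}{8}R^4\big[\langle P^2\rangle_{t_0+2}\big]-R^2\big[\langle P\rangle_{t_0}\big]\in\mathcal T .$$

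As $R$ is arbitrary, $P^2\in W_{t_0+2}$. By polarization, $W_{t_0+2}$ contains all polynomials of degree at most two.

Now let $P\in W_t$. Choose $R$ so that $|P\pm R|\ge2$ on the cube $\|\xi\|_\infty\le B$. Then choose $\nu$ so close to 1 that $\beta(\gamma+(P\pm R)^2)^2\le\eta$ on that cube. The two squarers for $\langle P\pm R\rangle_t$ are mild, so $\gamma+(P\pm R)^2\in W_{t+2}$. Adding gives $P^2\in W_{t+2}$.

By polarization and induction, $W_{t_0+2l}$ contains all polynomials of degree at most $2^l$, for every $l\ge1$. In particular, each $g^i$ belongs to $W_{t_0+p}$. But the recurrence $\xi_{j+1}=g(\xi_j)$ says that

$$\langle\xi^i\rangle_{t_0}=\xi_0^i\,\delta_{t_0}+\langle g^i\rangle_{t_0+p}.$$

Hence

$$\big[\langle\xi^i\rangle_{t_0}\big]=2\big[\langle g^i\rangle_{t_0+p}\big]+2(\xi_0^i)^2[\delta_{t_0}]-\big[\langle g^i\rangle_{t_0+p}-\xi_0^i\delta_{t_0}\big]. \tag{2.10}$$

The last two terms lie in $\mathcal T$. Summing over $i$ yields $K_0\Rightarrow K_0$, and therefore $K_0\in\mathcal T$. Consequently

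$$[\langle P\rangle_t]\in\mathcal T\quad\text{for every affine } P\text{ and every odd } t\ge t_0. \tag{2.11}$$

**Step 6: Assembly.** We select the following mild gadgets.

(a) For each $i$, take the absorber for $\langle\xi^i-1-\kappa w_0/2\rangle_{t_0}$. In the outcomes with $\varepsilon=\varepsilon'=1$, it has $1+u(t_0+jp)=\xi_j^i$.

(b) Take the squarer for $\langle\xi^d\rangle_{2p-3}$. Only its closing rests fall on multiples of $p$, and

$$u(2p+jp)=r-\beta\big(\gamma+(\xi_j^d)^2\big)^2 .$$

Choose $\nu$ so that this is at least $r-\eta$ when $|\xi_j^d|\le B$. Then choose $J\ge1$ with $\beta(4^J-2)^2\ge1/\eta$.

(c) Take a split with $a=1/\eta$ on each $\delta_t$ with $t<2p+Jp$, and on each $\chi_t$ with $p<t<2p$.

By (2.2), (2.7) and (2.11), the negative of each of their kernels lies in $\mathcal T$. Thus they occur, with positive weights, in a vanishing combination of kernels of mild gadgets. Step 1 now produces $A$.

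After the coordinates are reordered, (a) gives (i). Mildness gives (iii). Under the hypothesis of (iv), the gadgets (b) and (c) provide an entry at most $-1/\eta$ at every time, which proves (iv).

By construction there are a time $t_1$ and known polynomial vectors $U_l,V_l$, for $0\le l<p$, such that

$$u(t_1+l+jp)=U_l(\xi_j),\qquad v(t_1+l+jp)=V_l(\xi_j)\qquad(j\ge0). \tag{2.12}$$

Together with (i), this proves (ii).

The only weight that depends on $\xi_0$ is $(\xi_0^i)^2$ in (2.10). By Lagrange's theorem, we can compute rationals with $B^2-(\xi_0^i)^2=a_1^2+\dots+a_4^2$. We then use

$$(\xi_0^i)^2[\delta_{t_0}]=B^2[\delta_{t_0}]-\sum_{l=1}^4[a_l\delta_{t_0}]$$

and four absorbers. All weights and probabilities, and hence $n$, are now independent of $\xi_0$.

Finally we compute $L$. One can decide whether a polynomial $P$ vanishes on the whole orbit. Indeed, writing $g^{\circ j}$ for the iterates of $g$, Hilbert's basis theorem gives an $I$ for which $P\circ g^{\circ(I+1)}$ lies in the ideal generated by $P,P\circ g,\dots,P\circ g^{\circ I}$. Such an $I$ is found by ideal membership tests. All later compositions lie in the same ideal, so it suffices to evaluate $P$ at $\xi_0,\dots,\xi_I$.

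By (2.12) we can therefore test whether a given rational vector is orthogonal to every $u(t)$. Increase $t$ until a basis of $\{u(0),\dots,u(t)\}^\perp$ passes this test. That basis gives the rows of $A$. □

Theorem 2.1 is related in spirit to results showing that the simplex method implicitly performs hard computations; see Adler, Papadimitriou and Rubinstein (2014), Fearnley and Savani (2015), and Disser and Skutella (2019). A terminating pivot sequence can only raise decidable questions. The sequence of corrections is infinite and has no such limitation. Embedding general dynamics in one rigid quadratic system also recalls the work of Tao (2018) on the Euler equation. We know of no earlier universality theorem for the corrections of an interior-point method.

## 3 Undecidability

To apply Theorem 2.1 we need a polynomial map whose orbits reveal whether a machine halts. The possibility of such simulations is not our contribution. Graça, Campagnolo and Buescu (2008) simulate Turing machines by polynomial differential equations, Bournez (2026) studies Euler steps of polynomial fields, and the preprint [18] proves that positivity is undecidable for polynomial maps. We include a proof of the particular form required by (iii) and (iv). It uses the device of two alternately updated copies of the configuration, due to Branicky (1995).

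**Lemma 3.1** *There are a rational polynomial map $g:\mathbb Q^{22}\to\mathbb Q^{22}$, an undecidable set $H\subset\mathbb N$, and computable points $\xi_0(N)$ with $\|\xi_0(N)\|_\infty\le10$ whose orbits have the following properties. If $N\in H$, then $\|\xi_j\|_\infty\le10$ for all large $j$. If $N\notin H$, then $\xi_j^{22}\ge2^j$ for all $j$.*

**Proof.** By Minsky (1967), there is a two-counter machine with states $0,\dots,Q$ for which the set $H$ of all $N$ such that the run from $(1,N,0)$ reaches state 0 is undecidable. A configuration $C\in\mathbb N^3$ lists the state and the two counters. Let $T$ be the step map, with $T(C)=C$ in state 0. Then $\|T(C)-C\|_\infty\le Q$, and $T(C)-C$ depends only on the state and on which counters vanish. Denote the run by $C_0,C_1,\dots$, and put $C_{-1}=C_0$.

*Reading a configuration.* Choose an integer $M$ such that $\ell=2\pi/M$ satisfies $(2Q+1)\ell\le1$. For $\theta\in\mathbb R^3$, put

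$$O(\theta)=(e^{i\theta_k},e^{-\theta_k})_{k=1,2,3}\in\mathbb R^9 .$$

If $\|\theta-\ell C\|_\infty\le\ell/4$, then $O(\theta)$ determines $C$ modulo $M$ and determines which entries of $C$ vanish. Distinct possibilities are separated by a fixed positive distance, and there are finitely many of them. By Tietze's theorem there is a continuous $\Phi:\mathbb R^9\to\mathbb C^3$ such that

$$\Phi_k(O(\theta))=e^{i\ell T(C)_k}\quad\text{whenever }\|\theta-\ell C\|_\infty\le\ell/4 .$$

*The map.* Take two copies $\theta^0,\theta^1\in\mathbb R^3$ and a clock angle $\psi$. Their *observables* are $(e^{i\psi},O(\theta^0),O(\theta^1))\in\mathbb R^{20}$. Choose $G$ with $e^{-G/2}\le\ell/16$, and put $\iota=\ell/64$. For $a=0,1$, the velocities

$$\Omega^a_k=G\,\max\big(0,(-1)^{a+1}\sin\psi\big)\operatorname{Im}\big(\Phi_k(O(\theta^{1-a}))\,e^{-i\theta^a_k}\big)$$

define continuous functions of the observables on $\mathbb R^{20}$. Let $\tilde\Omega^a_k$ be rational polynomials within $\iota/2$ of them on the cube $\mathcal K=[-10,10]^{20}$.

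Consider the observables in $\mathcal K$ for which some $\theta^a_1$ lies in $[3\ell/4,1]$, and those for which both $\theta_1^0$ and $\theta_1^1$ lie in $[-\ell/2,\ell/2]$. These two sets have disjoint closures. Let $\varphi$ be a rational polynomial with $\varphi\ge3$ on the first and $|\varphi|\le1/4$ on the second.

The state of $g$ is $\xi=(o,h,\zeta)$, with $o\in\mathbb Q^{20}$. The map multiplies the entries of $o$ standing for $e^{i\psi}$, $e^{i\theta^a_k}$ and $e^{-\theta^a_k}$ by

$$1+ih,\qquad 1+ih\tilde\Omega^a_k(o),\qquad 1-h\tilde\Omega^a_k(o),$$

respectively. It replaces $h$ by $h-h^2$ and $\zeta$ by $\varphi(o)\zeta$.

Start with $\zeta_0=1$ and a small rational $h_0>0$ that is independent of $N$. Let $o_0$ approximate the observables of $\psi=0$, $\theta^0=\theta^1=\ell C_0$, with each real or complex entry correct up to a factor $e^{\epsilon}$, $|\epsilon|\le h_0$. Note that $\sum h_j^2\le h_0$. Also $\sum h_j=\infty$, because $1/h_{j+1}\le1/h_j+2$.

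*Tracking the run.* Define angles from these initial values by

$$\psi_{j+1}=\psi_j+h_j,\qquad\theta_{j+1}=\theta_j+h_j\tilde\Omega(o_j).$$

Let $\Lambda\ge1$ bound $|\tilde\Omega|$ on $\mathcal K$. We have $|\log(1+\omega)-\omega|\le|\omega|^2$ for $|\omega|\le1/2$. So, as long as the earlier iterates lie in $\mathcal K$, the entries of $o_j$ equal the observables of these angles up to factors $e^\epsilon$ with $|\epsilon|\le(1+\Lambda^2)h_0$.

While all angles are at least $-\pi/2$, the observables have modulus less than 5. For small $h_0$ it follows that $o_j\in\mathcal K$, that $\tilde\Omega(o_j)$ is within $\iota$ of the exact velocity, and that $\varphi(o_j)$ is within $1/4$ of its exact value. The induction below maintains the bound on the angles.

Call the indices with $q\pi\le\psi_j<(q+1)\pi$ *round $q$*. For small $h_0$ we have $h_0G\le1$, and in every round

$$\sum h_j\le4,\qquad\sum h_j|\sin\psi_j|\ge1 .$$

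We claim that at the start of round $q$, copy $q\bmod2$ is within $\ell/8$ of $\ell C_q$, and the other copy is within $\ell/4$ of $\ell C_{q-1}$. This holds for $q=0$.

During round $q$ the first of these copies has exact velocity zero. It moves by at most $4\iota=\ell/16$, and so stays within $\ell/4$ of $\ell C_q$. Let $E$ be a coordinate of the difference between the other copy and $\ell C_{q+1}$. At the start of the round $|E|\le(2Q+1)\ell\le1$, and

$$\big|E_{j+1}-E_j+h_jG\,|\sin\psi_j|\sin E_j\big|\le h_j\iota .$$

For $|E_j|\le\pi/2$ this gives

$$|E_{j+1}|\le\big(1-\tfrac12h_jG|\sin\psi_j|\big)|E_j|+h_j\iota .$$

Thus $|E|$ never exceeds its starting value by more than $\ell/16$, and it remains below $\pi/2$. At the end of the round it is at most $e^{-G/2}+\ell/16\le\ell/8$. This proves the claim, and keeps all angles above $-\pi/2$.

If $N\notin H$, the stationary copy always has its first angle in $[3\ell/4,1]$. Hence $\varphi(o_j)\ge2$ and $\zeta_j\ge2^j$. If $N\in H$, both first angles eventually stay in $[-\ell/2,\ell/2]$. Then $|\varphi(o_j)|\le1/2$ for large $j$, and $\zeta_j\to0$. □

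Applying Theorem 2.1 to this map with $B=10$ gives our second main result.

**Theorem 3.2** *Assume (1.4), and fix $\tau\in(0,1)$ and a rational $\eta\in(0,1)$. There are an integer $n$, an undecidable set $H$, and a computable sequence of rational matrices $A_N$, each of full row rank with $n$ columns, such that the following hold for (1.1) at the central point $(e,e,0)$.*

*If $N\in H$, the composite steps are bounded in $m$, and $\alpha_m\ge\min(1,\tau/(\kappa+\eta))$ for infinitely many $m$.*

*If $N\notin H$, the composite steps are unbounded, and $\alpha_m\le\eta$ for every $m$.*

**Proof.** The first case follows from Lemma 3.1 and parts (ii) and (iii) of Theorem 2.1. The second follows from the lemma and parts (ii) and (iv). □

**Corollary 3.3** *Assume (1.4). For a suitable fixed number of variables, the following hold for linear programs of the form (1.1).*

*(i) If $\sigma>0$ and $\tau>\sqrt{1-\sigma}$, it is undecidable whether some level gives steplength one. No computable function of $A$ bounds the first such level when it exists.*

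*(ii) If $\sigma=0$ and $\tau=0.995$, no algorithm distinguishes programs on which some level removes at least 99% of the duality gap from programs on which no level removes more than 1%.*

*(iii) It is undecidable whether the undamped simplified Newton iterates for $F=0$, started at $(e,e,0)$, remain bounded.*

**Proof.** For (i), take $\eta\le\tau-\kappa$. A computable bound on the first level would allow $H$ to be decided by computing finitely many corrections. For (ii) and (iii), take $\kappa=1$ and $\eta=0.005$. □

## 4 Concluding Remarks

Mehrotra's corrector multiplies two vectors componentwise and projects the result onto two fixed complementary subspaces. We have shown that, under (1.4), repeating this operation can carry out any rational polynomial iteration. In particular, any computable rule for ending the corrections must, on some linear program, stop while all steplengths are tiny even though a later level gives a long step.

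This does not make such rules unwise. Our programs have a very large number of variables, the simulation relies on exact cancellation, and waiting for the good level can cost far more than solving the program. Nor is the reuse of one matrix at fault in itself. Jiang, Kyng and Zöcklein (2026) complete a long step with a single matrix inverse by a different, convergent iteration. Our theorems concern the undamped corrections of Subsection 1.1.

Two questions remain. We used (1.4) to build the pair move, and we have not treated other rational values of $\sigma$ or Mehrotra's adaptive choice. Also, our steps keep oscillating when the machine halts. We have therefore proved that their boundedness is undecidable, but we do not know whether their convergence is.
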